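# The Dimension Cost of Conditioning in Independence Preserving Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

In an independence preserving embedding, conditioning on a set of items means projecting out their vectors. We ask how many dimensions are needed to keep this operation accurate for *every* conditioning set of size at most $s$. Consider $n$ linearly independent unit vectors whose Gram matrix has condition number at most $\kappa$. We show that the worst-case dimension needed to preserve all inner products of residuals, squared lengths included, to within $\varepsilon$ is

$$\Theta\Big(\frac{\log n+s\log\min\{\kappa,n\}}{\varepsilon^2}+\frac{s\log n}{\varepsilon}\Big).$$

This holds when $\varepsilon$ is below an absolute constant, $n$ is large, $s/\varepsilon^2\le n^{1-\beta}$ for a fixed $\beta>0$, and $\kappa\ge C\log n$. A Gaussian projection attains the bound, and the lower bound applies to arbitrary nonlinear maps. For the same $n,s,\varepsilon$ and unrestricted $\kappa$, we show that preserving only the *cosines* of residuals still requires $\Theta(s\varepsilon^{-2}\log n)$ dimensions.

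## 1 Introduction

Jiang, Aragam and Veitch [JAV23] proposed reading conditional independence from an embedding by projection. Two items count as independent given a set $S$ if their vectors become orthogonal once the span of $S$ is removed. For instance, "violin" and "trumpet" might be correlated at first, and nearly orthogonal after "instrument" is projected out. Real embeddings have far fewer dimensions than items, so such statements can usually hold only approximately. The question of this paper is: *How many dimensions does an embedding need in order to support conditioning?*

A first answer appears in [JAV23, Section 4.2]. Suppose that $n$ unit vectors have a Gram matrix with condition number $\kappa$ and Markov boundaries of size at most $r$. Then a random projection preserves the partial orthogonalities given by these boundaries to within $\varepsilon$. The dimension in that theorem exceeds $(2\kappa)^{2r}\varepsilon^{-2}\log n$.

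The guarantee covers one conditioning set per vector. A user who searches for a Markov boundary, or conditions on words of their own choice, tries many other sets. We therefore ask for accuracy under all conditioning sets of size at most $s$. Standard subspace embeddings achieve this in dimension $O(s\varepsilon^{-2}\log n)$, which might suggest that the condition number plays no role. We show that it does play a role, and that the true dependence is logarithmic.

**Contributions.**

1. We prove that dimension $O\big(\varepsilon^{-2}(\log n+s\log\min\{\kappa,n\})+\varepsilon^{-1}s\log n\big)$ suffices for every $\kappa\ge2$. The main step shows that, at fixed precision, a vector has only $\kappa^{O(s)}$ different residuals, whatever the value of $n$ (Section 3.1).

2. We construct examples on which all three terms are necessary, even for nonlinear maps chosen with full knowledge of the vectors. The examples require small $\varepsilon$, large $n$, $s/\varepsilon^2\le n^{1-\beta}$ and $\kappa\ge C\log n$ (Section 3.2).

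3. For the same $n,s,\varepsilon$ and unrestricted $\kappa$, we prove the tight lower bound $\Omega(s\varepsilon^{-2}\log n)$ when only cosines of residuals must be preserved. These are the quantities measured in the experiments of [JAV23] (Section 4).

**Related work.** Partial orthogonality is studied as an independence model in [AAZ22]. Without conditioning, our problem is that of Johnson and Lindenstrauss [JL84]. Its optimal dimension is known through the lower bounds of [LN17, AK17] and the upper bound of [Jai26]. Those lower bounds give at most order $\varepsilon^{-2}\log n$ here. Our counting lemma adapts the encoding and volume argument of Larsen and Nelson [LN17].

The baseline $O(s\varepsilon^{-2}\log n)$ comes from embedding the spans of all small subsets, as in [Mag07, BDDW08]. For $s$-sparse regression, Mai et al. [MMM+23] show that oblivious linear sketches need $\Theta(s\varepsilon^{-2}\log(n/s))$ rows. For the identity design they obtain $O(\varepsilon^{-1}s\log n+\varepsilon^{-2}s\log(s/\varepsilon))$, close to a lower bound of [PW11]. These rates resemble the two ends of our formula. However, those lower bounds concern linear maps fixed before the data are seen, and they do not address the dependence on $\kappa$.

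The Gaussian width of the set of normalized residuals governs the post-selection inference constant of [BBB+13]. Bachoc, Blanchard and Neuvial [BBN18] bound it by $O(\sqrt{\log n}+\delta\sqrt{s\log(6n/s)})$ when the restricted isometry constant is $\delta\le1/2$. We bound it by $O(\sqrt{\log n+s\log\kappa})$, using the condition number of the full Gram matrix. The proof combines the usual progress estimate for forward selection [DK11] with a fingerprint encoding in the style of [KW82].

## 2 Partial Orthogonality and Reductions

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Residuals

Let $U=(u_1,\dots,u_n)$ be linearly independent unit vectors with Gram matrix $\Sigma$, and let $\kappa(U)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. For $S\subseteq[n]$, let $P_S$ be the orthogonal projection onto the span of $\{u_l:l\in S\}$. The *residual* of $u_i$ given $S$ is $u_{i|S}=u_i-P_Su_i$. For $i,j\notin S$, put

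$$\operatorname{cov}_U(i,j\mid S)=\langle u_{i|S},u_{j|S}\rangle,\qquad \rho_U(i,j\mid S)=\frac{\langle u_{i|S},u_{j|S}\rangle}{\|u_{i|S}\|\,\|u_{j|S}\|}.$$

The vectors $u_i,u_j$ are *partially orthogonal* given $S$ when these quantities vanish. They are the conditional covariances and partial correlations of $N(0,\Sigma)$. Thus $U$ is a faithful independence preserving embedding (IPE) of that distribution in the sense of [JAV23]. We use the same notation for other families of vectors.

### 2.2 Reductions

**Definition 1 (Reduction).** Let $W=(w_1,\dots,w_n)$ be vectors in $\mathbb R^k$. We call $W$ an *$(s,\varepsilon)$-reduction* of $U$ if

$$|\operatorname{cov}_W(i,j\mid S)-\operatorname{cov}_U(i,j\mid S)|\le\varepsilon$$

for all $|S|\le s$ and all $i,j\notin S$, including $i=j$. We call $W$ an *angular $(s,\varepsilon)$-reduction* if, for the same $i,j,S$, we have $w_{i|S}\ne0$ and

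$$|\rho_W(i,j\mid S)-\rho_U(i,j\mid S)|\le\varepsilon.$$

The map $u_i\mapsto w_i$ is otherwise arbitrary.

*Remark 2.* One can view $W$ as a data matrix with $k$ rows, so that $\rho_W$ is an uncentered sample partial correlation. Up to scaling, a Gaussian projection of $U$ consists of $k$ independent samples from $N(0,\Sigma)$. Our lower bounds therefore compare random sampling with the best data set that could be designed by hand.

## 3 Dimension and Condition Number

For $n\ge2$, $s\ge1$, $0<\varepsilon<1$ and $\kappa\ge2$, define

$$\Phi=\frac{\log n+s\log\min\{\kappa,n\}}{\varepsilon^2}+\frac{s\log n}{\varepsilon}.$$

### 3.1 Random Projection

**Theorem 3.** *Suppose that $\kappa(U)\le\kappa$ and $k\ge C\Phi$. Let $\Pi$ have $k$ rows and independent $N(0,1/k)$ entries. With probability at least $0.9$, the family $(\Pi u_i)_i$ is both an $(s,\varepsilon)$-reduction and an angular $(s,\varepsilon)$-reduction of $U$.*

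Taking $s=r$ gives the conclusion of the dimension reduction theorem in [JAV23].

There are two sources of error. Projection distorts the original residuals, and it also makes them slightly correlated with the conditioning vectors. The second effect enters quadratically, which explains the term $s\log n/\varepsilon$. The first depends on how many essentially different residuals there are. The next lemma bounds this number.

**Lemma 4.** *Suppose that $\kappa(U)\le\kappa$, and fix $i$ and $0<\delta\le1$. Among the residuals $u_{i|S}$ with $|S|\le s$ and $i\notin S$, one can choose at most $(e\kappa^2/\delta^4)^s$ so that every such residual is within $2\delta$ of a chosen one.*

*Proof.* Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\Sigma$. Every vector $x$ and set $A\subseteq[n]$ satisfy

$$\lambda\|P_Ax\|^2\le\sum_{l\in A}\langle x,u_l\rangle^2\le\Lambda\|P_Ax\|^2.\tag{3.1}$$

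Define the *pool* of a set $F$ by

$$\mathcal C(F)=\{l:\langle u_{i|F},u_l\rangle^2>\lambda\delta^2/s\}.$$

It is disjoint from $F$, and by (3.1) it has at most $s\kappa/\delta^2$ elements.

Given $S$, start with $F_0=\emptyset$. As long as $\|u_{i|F_j}-u_{i|S}\|>2\delta$, set $F_{j+1}=F_j\cup(S\cap\mathcal C(F_j))$.

Consider one such round and write $x=u_{i|F_j}$. Since $F_j\subseteq S$, we have $x-u_{i|S}=P_Sx$. Hence $\sum_{l\in S}\langle x,u_l\rangle^2>4\lambda\delta^2$. Indices outside the pool contribute at most $\lambda\delta^2$ to this sum. By (3.1),

$$\|u_{i|F_{j+1}}\|^2=\|x\|^2-\|P_{F_{j+1}}x\|^2\le\|x\|^2-3\delta^2/\kappa.$$

So there are at most $\kappa/\delta^2$ rounds.

For each added index, record its round and its rank within that round's pool. The record determines $F_1,F_2,\dots$ in turn, without knowledge of $S$. It is a subset of size at most $s$ of a fixed set with at most $s\kappa^2/\delta^4$ elements. There are therefore at most $(e\kappa^2/\delta^4)^s$ records. Choose the residuals given the corresponding final sets. ∎

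*Remark 5.* The IPE constructed in [JAV23] has Gram matrix $(I+\tau A)^{-1}$, where $A$ is an adjacency matrix. If $\|\tau A\|\le1/2$, its condition number after normalization is at most $9$. For $\varepsilon\le1/\log n$, Theorem 3 then gives dimension $O((s+\log n)/\varepsilon^2)$. The product $s\log n$ in the baseline becomes a sum.

### 3.2 A Matching Lower Bound

**Theorem 6.** *There are absolute constants $\varepsilon_0,C_0,c>0$ with the following property. Fix $\beta\in(0,1)$, and let $n$ be sufficiently large in terms of $\beta$. Suppose that*

$$0<\varepsilon\le\varepsilon_0,\qquad 1\le s\le\varepsilon^2n^{1-\beta},\tag{3.2}$$

*and $\kappa\ge C_0\log n$. Then there is a family $U$ of $n$ unit vectors with $\kappa(U)\le\kappa$ such that every $(s,\varepsilon)$-reduction of $U$ has dimension at least $c\beta\,\Phi$.*

The examples hide information in *probe* vectors and reveal it by conditioning. The first example uses the collider pattern known as M-bias [Gre03]. A *hub* is the normalized sum of $s$ latent factors. Each factor has $m$ noisy copies, and a probe is built from the noise in one copy of each factor. The probe and hub are orthogonal, but conditioning on the right copies makes them correlated.

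The choice of copies carries about $s\log m$ bits, while the copies raise the condition number only to order $m$. A probe can do this for about $\varepsilon^{-2}$ hubs at once, and the choice of each hub carries another $\log n$ bits. This gives the first two terms of $\Phi$.

In the second example, each probe is spread over about $s/\varepsilon$ coordinates. Their positions are revealed by the lengths of its residuals, which gives the third term. The proofs are in Appendices A.2 and A.3.

## 4 Preserving Only Cosines

The proof of Theorem 6 uses the lengths of residuals, which an angular reduction need not preserve. Each conditioning step may shrink a residual by a factor $\sqrt{1-\varepsilon^2}$, even when the true correlation is zero. After $s$ steps the residual could be exponentially short, and its direction could depend on very fine digits of the coordinates. A reduction might conceivably store extra information in those digits. The next theorem shows that this gives no saving in the worst case, beyond a constant factor.

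**Theorem 7.** *There are absolute constants $\varepsilon_0,c>0$ with the following property. Fix $\beta\in(0,1)$, let $n$ be sufficiently large in terms of $\beta$, and assume (3.2). Then there is a family $U$ of $n$ linearly independent unit vectors such that every angular $(s,\varepsilon)$-reduction of $U$ has dimension at least*

$$c\beta\,\frac{s\log n}{\varepsilon^2}.$$

*This remains true if the accuracy requirement is weakened to*

$$|\rho_W(i,j\mid S)-\rho_U(i,j\mid S)|\le\varepsilon+\varepsilon_0|\rho_U(i,j\mid S)|.\tag{4.1}$$

The bound matches Theorem 3, since $\Phi=O(s\varepsilon^{-2}\log n)$ for every $\kappa$. Under (4.1), accuracy of order $\varepsilon$ is required only for pairs that are nearly partially orthogonal.

The proof, in Appendix A.4, adds a reference vector and ties the other vectors to it. This forces their residuals to shrink at nearly the same rate. If a small conditioning set causes substantial shrinkage, then all probes lie near a subspace of small dimension. The counting argument, applied with smaller conditioning sets, rules this out. We repeat this reasoning while doubling the size of the conditioning sets.

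## 5 Conclusion

In the range of Theorem 6, we have determined how the dimension needed for conditioning depends on the number of vectors, the size of the conditioning sets, the accuracy and the condition number. Gaussian projection is optimal there up to constants. For unrestricted condition number, it remains optimal when only cosines matter.

Our lower bounds use many conditioning sets per vector, so they do not apply when only Markov boundaries are queried. We also leave open whether $\Phi$ is optimal for $\kappa=o(\log n)$, and how the angular dimension depends on $\kappa$.

## References

[AAZ22] A. Amini, B. Aragam, Q. Zhou. A non-graphical representation of conditional independence via the neighbourhood lattice. arXiv:2206.05829, 2022.

[AK17] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[BBB+13] R. Berk, L. Brown, A. Buja, K. Zhang, L. Zhao. Valid post-selection inference. *Annals of Statistics*, 2013.

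[BBN18] F. Bachoc, G. Blanchard, P. Neuvial. On the post selection inference constant under restricted isometry properties. *Electronic Journal of Statistics*, 2018.

[BDDW08] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

[DK11] A. Das, D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

[Gre03] S. Greenland. Quantifying biases in causal models: classical confounding vs collider-stratification bias. *Epidemiology*, 2003.

[Jai26] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.

[JAV23] Y. Jiang, B. Aragam, V. Veitch. Uncovering meanings of embeddings via partial orthogonality. *NeurIPS*, 2023.

[JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

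[KW82] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

[LN17] K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[Mag07] A. Magen. Dimensionality reductions in $\ell_2$ that preserve volumes and distance to affine spaces. *Discrete & Computational Geometry*, 2007.

[MMM+23] T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, D. Woodruff. Optimal sketching bounds for sparse linear regression. arXiv:2304.02261, 2023.

[PW11] E. Price, D. Woodruff. $(1+\varepsilon)$-approximate sparse recovery. *FOCS*, 2011.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Additional Proofs

For a bounded set $K$, let $\gamma(K)=\mathbb E\sup_{x\in K}|\langle Z,x\rangle|$, where $Z$ is a standard Gaussian vector. Let $\mathcal N(K,\nu)$ be the covering number of $K$ at radius $\nu$. We use four standard facts.

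- **Dudley's inequality** [Ver18, Section 8.1]. If $K$ consists of unit vectors, then $\gamma(K)\le C\int_0^2\sqrt{\log(2\mathcal N(K,\nu))}\,d\nu$.
- **Matrix deviation** [Ver18, Theorem 9.1.1]. For $\Pi$ as in Theorem 3, $\mathbb E\sup_{x\in K}\big|\|\Pi x\|-\|x\|\big|\le C\gamma(K)/\sqrt k$.
- **Matrix Chernoff** [Tro12]. Let $x_j\in\mathbb R^M$ be independent random unit vectors, and let $\mu=\|\sum_j\mathbb E x_jx_j^T\|$. For $R\ge e\mu$, we have $\mathbb P(\|\sum_jx_jx_j^T\|\ge R)\le M(e\mu/R)^R$.
- **Volume bound.** Under any seminorm on $\mathbb R^D$, a set of points with seminorm at most $R$ and mutual distances at least $r$ has at most $(1+2R/r)^D$ elements.

### A.1 Random Projection

*Proof of Theorem 3.* Let $\mathcal R$ be the set of normalized residuals $u_{i|S}/\|u_{i|S}\|$ with $|S|\le s$ and $i\notin S$. Every residual has length at least $\lambda_{\min}(\Sigma)^{1/2}\ge\kappa^{-1/2}$. Normalization therefore increases distances by a factor of at most $2\sqrt\kappa$. Lemma 4 with $\delta=\nu/(4\sqrt\kappa)$ gives

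$$\log\mathcal N(\mathcal R,\nu)\le\log n+4s\log(6\kappa/\nu)\qquad(0<\nu\le2).$$

Also $|\mathcal R|\le n^{s+1}$. By Dudley's inequality,

$$\gamma(\mathcal R)^2\le C\big(\log n+s\log\min\{\kappa,n\}\big).$$

Let $K_1=\{x\pm y:x,y\in\mathcal R\}$, so that $\gamma(K_1)\le2\gamma(\mathcal R)$. Let $K_2$ be the set of unit vectors that lie in the span of at most $s+1$ members of $U$. It is a union of at most $n^{s+1}$ spheres in subspaces of dimension at most $s+1$. Hence $\gamma(K_2)^2\le Cs\log n$.

Put $\Delta(x,y)=\langle\Pi x,\Pi y\rangle-\langle x,y\rangle$ and $\xi=\sqrt\varepsilon/4$. By matrix deviation and Markov's inequality, with probability at least $0.9$,

$$|\Delta(x,x)|\le\varepsilon/3\ \text{ on }K_1,\qquad|\Delta(x,x)|\le\xi\ \text{ on }K_2.$$

Polarization gives $|\Delta(x,y)|\le\varepsilon/6$ for $x,y\in\mathcal R$. Since $\Delta$ is symmetric, it has operator norm at most $\xi$ on the span of any $s+1$ members of $U$.

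Fix $i,j,S$. Let $x,y$ be the normalized residuals of $u_i,u_j$ given $S$, and let $P'$ project onto the span of $\{\Pi u_l:l\in S\}$. Every unit vector $v$ in the range of $P_S$ is orthogonal to $x$. Thus $|\langle\Pi x,\Pi v\rangle|\le\xi$, while $\|\Pi v\|^2\ge1-\xi$. It follows that

$$\|P'\Pi x\|^2\le\frac{\xi^2}{1-\xi}\le\frac{\varepsilon}{12},$$

and likewise for $y$.

For $W=(\Pi u_i)_i$ we have $w_{i|S}=(I-P')\Pi u_{i|S}$. Therefore

$$\frac{|\operatorname{cov}_W(i,j\mid S)-\operatorname{cov}_U(i,j\mid S)|}{\|u_{i|S}\|\,\|u_{j|S}\|}=\big|\Delta(x,y)-\langle P'\Pi x,P'\Pi y\rangle\big|\le\frac\varepsilon4.$$

The denominator is at most $1$, so $W$ is an $(s,\varepsilon)$-reduction. The case $i=j$ shows that squared residual lengths change by a factor in $[1-\varepsilon/4,1+\varepsilon/4]$. Hence the residuals are nonzero, and cosines change by at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$. ∎

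### A.2 Blocks and a Counting Lemma

Fix positive integers $b,g,t,m$ with $m\ge16$, and put

$$M=bgtm,\qquad H=b\Big(\log g+\frac t4\log m\Big).$$

We arrange $M$ indices as follows. There are $b$ *slots*, each slot contains $g$ *groups*, each group contains $t$ *layers*, and each layer contains $m$ indices. An index is written $\iota=(h,\tau,l)$, where $h$ is its group and $\tau$ is its layer. A *query* $q$ consists of one index from each layer of a single group.

A random *type* $x\in\mathbb R^M$ is generated as follows. In every slot choose a group, and in every layer of that group choose an index. Give each chosen index the value $\pm(bt)^{-1/2}$, and set all other entries to zero. All choices and signs are uniform and independent. Thus $\|x\|=1$ and $\mathbb E xx^T=I/M$.

Take orthonormal vectors $e_\iota$ and $f_{h,\tau}$, and identify $x$ with $\sum_\iota x_\iota e_\iota$. In each vector defined below, $z$ denotes a new unit vector orthogonal to everything introduced before it. The *collider block* with types $x_1,\dots,x_N$ consists of the unit vectors

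$$v_\iota=\frac{e_\iota+f_{h,\tau}+z}{\sqrt3},\qquad a_h=\frac{t^{-1/2}\sum_\tau f_{h,\tau}+z}{\sqrt2},\qquad y_j=\frac{x_j+z}{\sqrt2}.$$

The $a_h$ are the hubs and the $y_j$ are the probes. The *plain block* is the same except that $v_\iota=(e_\iota+\sqrt2z)/\sqrt3$. Either block has at most $2M+N$ vectors. Because of the vectors $z$, all eigenvalues of its Gram matrix are at least $1/3$.

Conditioning on a query $q$ means conditioning on the orthonormal set $\{v_\iota:\iota\in q\}$. Write $a_q$ for the hub of the group of $q$. A probe $y$ of type $x$ satisfies $\langle y,v_\iota\rangle=x_\iota/\sqrt6$ and $\langle y,a_q\rangle=0$. In a collider block, $\langle a_q,v_\iota\rangle=1/\sqrt{6t}$ for $\iota\in q$. Define the *profile* $p_x$ and the signal size $\theta$ by

$$
\begin{aligned}
\text{collider:}\quad&p_x(q)=|\operatorname{cov}(y,a_q\mid q)|=\frac1{6\sqrt t}\Big|\sum_{\iota\in q}x_\iota\Big|,&\theta&=\frac1{6\sqrt b};\\
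\text{plain:}\quad&p_x(q)=\|y-y_{|q}\|=\Big(\frac16\sum_{\iota\in q}x_\iota^2\Big)^{1/2},&\theta&=\frac1{\sqrt{6b}}.
\end{aligned}
$$

In both cases $0\le p_x\le\theta$.

**Lemma 8.** *For every fixed type $x'$, a random type $x$ satisfies $\|p_x-p_{x'}\|_\infty<\theta/4$ with probability at most $e^{-H}$.*

*Proof.* Suppose that, in some slot, at least $t/2$ nonzero entries of $x$ lie outside the support of $x'$. At least $t/4$ of them have the same sign. Extend these indices to a query, choosing in each remaining layer an index where both types vanish. This query has $p_{x'}(q)=0$ and $p_x(q)\ge\theta/4$.

So the event in the lemma requires that, in every slot, $x$ chooses the same group as $x'$ and the same index in more than $t/2$ layers. This has probability at most $(g^{-1}2^tm^{-t/2})^b$, which is at most $e^{-H}$ because $m\ge16$. ∎

We next isolate what a reduction must retain. Fix $\eta=10^{-4}$. A *frame* in $\mathbb R^k$ consists of vectors $V_\iota$, $A_h$ and $O$ of norm at most $2$ such that, for every query $q$:

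- the distance $Q_q$ from $O$ to the span of $\{V_\iota:\iota\in q\}$ is at least $\eta$;
- each $V_\iota$ with $\iota\in q$ has distance at least $\eta/2$ from the span of the other $t-1$.

Let $P_q$ project onto the span of $\{V_\iota:\iota\in q\}$. Define linear maps $L_q$ by

$$L_qY=Q_q^{-2}\langle Y,(I-P_q)A_q\rangle\quad\text{(collider)},\qquad L_qY=P_qY\quad\text{(plain)}.$$

A block is *$(k,d)$-readable* if there are a frame in $\mathbb R^k$ and vectors $Y_1,\dots,Y_N\in\mathbb R^k$ of norm at most $2$, spanning a space of dimension at most $d$, such that

$$\big|\,\|L_qY_j\|-p_{x_j}(q)\big|\le\theta/20\qquad\text{for all }j,q.\tag{A.1}$$

Readability is preserved when $k$ or $d$ increases.

**Lemma 9.** *There is an absolute constant $C_1$ with the following property. If $k\ge1$, $d\le H/8$ and $N\ge C_1(Mk/H)\log M$, then a block with $N$ independent random types is $(k,d)$-readable with probability at most $1/4$.*

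*Proof.* We may assume that $d\le k$. After a rotation, we may also assume that the $Y_j$ lie in the coordinate subspace $\mathbb R^d$.

We first discretize the frames. In any frame, the matrix with columns $(V_\iota)_{\iota\in q}$ has smallest singular value at least $\eta/(2\sqrt t)$. Suppose that corresponding vectors of two frames differ by at most $\xi$. Their matrices then differ by at most $\sqrt t\,\xi$ in operator norm. Hence $\|(I-P_q')P_q\|\le2t\xi/\eta$, and the same holds with the frames exchanged. This gives $\|P_q-P_q'\|\le4t\xi/\eta$. Since $\eta$ is an absolute constant and $Q_q,Q_q'\ge\eta$, we obtain

$$\|L_q-L_q'\|\le Ct\xi.$$

Choose $\xi=c\theta/t$ so that the right side is at most $\theta/40$, and take a maximal $\xi$-separated family of frames. A frame has at most $2M$ vectors, and $1/\xi\le CM$. By the volume bound, the family has at most $\exp(CMk\log M)$ members. If the block is readable, then (A.1) holds for one of these frames with $\theta/10$ in place of $\theta/20$.

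Fix a frame in the family. Call a type $x$ *admissible* if some $Y\in\mathbb R^d$ satisfies $|\|L_qY\|-p_x(q)|\le\theta/10$ for every $q$. Take a maximal set of admissible types whose profiles are pairwise at distance at least $\theta/4$, and choose such a $Y$ for each.

In the seminorm $\max_q\|L_qY\|$, these vectors have size at most $1.1\theta$. Their mutual distances are at least $\theta/4-\theta/5=\theta/20$. By the volume bound, there are at most $45^d\le e^{H/2}$ of them. By maximality and Lemma 8, a random type is admissible with probability at most $e^{-H/2}$.

The probability that the block is readable is therefore at most $\exp(CMk\log M-NH/2)$. This is at most $1/4$ when $C_1$ is large enough. ∎

### A.3 The Lower Bound for Reductions

*Proof of Theorem 6.* We use one block of each kind, both with $t=s$:

| Block | $b$ | $g$ | $m$ |
|---|---|---|---|
| collider | $\lfloor(120\varepsilon)^{-2}\rfloor$ | $\lfloor n^{\beta/4}\rfloor$ | $\min\{\lfloor n^{\beta/4}\rfloor,\lfloor\kappa/6\rfloor\}$ |
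| plain | $\lfloor(4800\varepsilon)^{-1}\rfloor$ | $1$ | $\lfloor n^{\beta/4}\rfloor$ |

For small $\varepsilon_0$ and large $n$, both blocks have $m\ge16$ and $H\ge16$. Put $k_0=\lfloor H/8\rfloor$ and $N=\lceil C_1M\log M\rceil$. By (3.2), $M\le n^{1-\beta/2}$, so each block has at most $n$ vectors. Pad it with new orthonormal vectors to obtain a family $U$ of size $n$.

By Lemma 9, the block fails to be $(k_0,k_0)$-readable with probability at least $3/4$. By matrix Chernoff with $\mu=N/M$, we have $\|\sum_jx_jx_j^T\|\le C\log M$ with probability at least $3/4$. Fix types with both properties.

*Condition number.* The largest Gram eigenvalue of a union of families is at most the sum of their largest Gram eigenvalues. The hubs contribute $1$, as do the padding vectors. The probes contribute at most $C\log M$. The $v_\iota$ contribute $(m+2)/3$ in the collider block and $1$ in the plain block. All eigenvalues are at least $1/3$, so in both cases

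$$\kappa(U)\le\kappa/6+C\log n\le\kappa,$$

provided $C_0$ is large enough.

*Dimension.* Let $W\subset\mathbb R^k$ be an $(s,\varepsilon)$-reduction of $U$. Let $V_\iota,A_h,Y_j$ be the images of $v_\iota,a_h,y_j$, and let $O$ be a unit vector in an additional dimension. All squared norms are at most $1+\varepsilon$, and $Q_q=1$. Within a query, each $V_\iota$ has squared distance at least $1-\varepsilon$ from the span of the others. So we have a frame in $\mathbb R^{k+1}$.

In the collider block, $L_qY_j=\operatorname{cov}_W(y_j,a_q\mid q)$. The error in (A.1) is therefore at most $\varepsilon\le\theta/20$. In the plain block,

$$\|L_qY_j\|^2=\operatorname{cov}_W(y_j,y_j\mid\emptyset)-\operatorname{cov}_W(y_j,y_j\mid q)$$

is within $2\varepsilon$ of $p_{x_j}(q)^2$. The error in (A.1) is therefore at most $\sqrt{2\varepsilon}\le\theta/20$.

In either case the block is $(k+1,k+1)$-readable, which forces $k\ge k_0\ge H/16$. The two blocks have, respectively,

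$$H\ge c\beta\,\frac{\log n+s\log\min\{\kappa,n\}}{\varepsilon^2}\qquad\text{and}\qquad H\ge c\beta\,\frac{s\log n}{\varepsilon}.$$

Choose the block with the larger $H$. ∎

### A.4 The Lower Bound for Angular Reductions

Throughout this subsection, $\varepsilon_0$ is a sufficiently small absolute constant, chosen after $\eta$.

**Construction.** Let $T$ be the largest power of two not exceeding $\max\{1,s/5\}$. Then $T\ge s/10$ and $5T-4\le s$. For each *scale* $t=1,2,4,\dots,T$, consider collider blocks with $g=1$, $m=\lfloor n^{\beta/2}\rfloor$ and

$$b_t=100\quad(t<T),\qquad b_T=\lfloor(2400\varepsilon)^{-2}\rfloor\ge100.$$

Write $M_t,H_t,\theta_t$ for their parameters. At every scale, $\theta_t\ge400\varepsilon$. For $t<T$, we have $\theta_t=1/60$ and $H_t/8\ge6t$.

Put $k_0=\lfloor H_T/8\rfloor$ and $N=\lceil C_1M_T\log M_T\rceil$. The ratio $M_t/H_t$ does not depend on $t$, so $M_tk_0/H_t\le M_T$. Lemma 9 therefore supplies, at each scale, a block with $N$ probes that is not $(k_0,\lfloor H_t/8\rfloor)$-readable. Take three copies of each, and place all copies in mutually orthogonal subspaces.

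Add a unit *reference vector* $o$ orthogonal to all blocks. For every block vector $u$, add a *companion*

$$u^+=\frac{u+o+\varepsilon_0z}{\sqrt{2+\varepsilon_0^2}},$$

with a new $z$ each time. The resulting family is linearly independent and has $O(n^{1-\beta/2}\log^2n)$ members. Pad it with new orthonormal vectors to obtain a family $U$ of size $n$.

Suppose that $W\subset\mathbb R^k$ has nonzero residuals and satisfies (4.1) for all $|S|\le s$. Write $\sigma(u\mid S)$ for the length of the residual of the image of $u$ given the images of $S$. The next lemma shows that the companions allow cosines to control ratios of lengths.

**Lemma 10.** *Let $B\subseteq B'$ be sets of block vectors with $|B'|\le s$. Let $u\notin B'$ be a block vector that is orthogonal to $B$ and has $\alpha=\|u_{|B'}\|\ge1/2$. Put $Q=\sigma(o\mid B')/\sigma(o\mid B)$. Then*

$$\left|\log\frac{\sigma(u\mid B')}{\alpha\,Q\,\sigma(u\mid B)}\right|\le C\sqrt{\varepsilon_0}\,\Big(1+\log\frac1Q\Big).$$

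*Proof.* For $B\subseteq S\subseteq B'$, put $\alpha_S=\|u_{|S}\|\in[1/2,1]$. Let $X_S,O_S,X_S^+$ be the normalized residuals in $W$ of $u,o,u^+$ given $S$.

In $U$, the corresponding residuals are $u_{|S}$, $o$, and a positive multiple of $u_{|S}+o+\varepsilon_0z$. By (4.1), each cosine changes by at most $2\varepsilon_0$. Hence, up to errors $O(\varepsilon_0)$, the inner products $\langle X_S,O_S\rangle$, $\langle X_S^+,X_S\rangle$ and $\langle X_S^+,O_S\rangle$ equal

$$0,\qquad\frac{\alpha_S}{\sqrt{1+\alpha_S^2}},\qquad\frac1{\sqrt{1+\alpha_S^2}}.$$

Expanding the square gives

$$\Big\|\sqrt{1+\alpha_S^2}\,X_S^+-\alpha_SX_S-O_S\Big\|\le C\sqrt{\varepsilon_0}.\tag{A.2}$$

Now let $S\subseteq S'\subseteq B'$, and put

$$\mu_u=\frac{\sigma(u\mid S')}{\sigma(u\mid S)},\qquad\mu_o=\frac{\sigma(o\mid S')}{\sigma(o\mid S)}.$$

Project the vector in (A.2) onto the orthogonal complement of the images of $S'$. Then use (A.2) for $S'$ to eliminate $X_{S'}^+$. For some $\mu\in[0,\sqrt2]$, this gives

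$$\big\|\mu(\alpha_{S'}X_{S'}+O_{S'})-\alpha_S\mu_uX_{S'}-\mu_oO_{S'}\big\|\le C\sqrt{\varepsilon_0}.$$

The vectors $X_{S'}$ and $O_{S'}$ are nearly orthonormal. Thus $\mu-\mu_o$ and $\mu\alpha_{S'}-\alpha_S\mu_u$ are both $O(\sqrt{\varepsilon_0})$. If $\mu_o\ge1/4$, it follows that

$$\Big|\log\frac{\alpha_S\,\mu_u}{\alpha_{S'}\,\mu_o}\Big|\le C\sqrt{\varepsilon_0}.\tag{A.3}$$

Finally, add the members of $B'\setminus B$ one at a time. Adding $v$ to $S$ multiplies $\sigma(o\mid S)$ by $\sqrt{1-\rho_W(o,v\mid S)^2}$. This factor is at least $1/2$, because $\rho_U(o,v\mid S)=0$.

Cut the sequence whenever $\sigma(o\mid\cdot)$ has fallen by a factor of at least $2$ since the previous cut. Every piece has $\mu_o\ge1/4$, and there are at most $1+\log_2(1/Q)$ pieces. Sum (A.3) over the pieces and use $\alpha_B=1$. ∎

*Proof of Theorem 7.* Since $k_0\ge c\beta s\varepsilon^{-2}\log n$, it suffices to derive a contradiction from $k\le k_0$.

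Let $\mathcal B$ be a block of scale $t$. Let $B$ consist of at most $4(t-1)$ vectors from other blocks of scale at most $t$. We call $(B,\mathcal B)$ *stable* if

$$\sigma(o\mid B\cup q)\ge\eta\,\sigma(o\mid B)\qquad\text{for every query }q\text{ of }\mathcal B.$$

All conditioning sets used below have size at most $5T-4\le s$.

*Step 1: consequences of stability.* Suppose that $(B,\mathcal B)$ is stable. Let $V_\iota,A_h,Y_j$ be the normalized residuals in $W$, given $B$, of the vectors of $\mathcal B$. Let $O$ be the normalized residual of $o$ given $B$. Then

$$Q_q=\frac{\sigma(o\mid B\cup q)}{\sigma(o\mid B)}\ge\eta.$$

In $U$, the set $B$ is orthogonal to $\mathcal B$, so it does not affect residuals within that block. Given a query, hubs and probes have residual length at least $\sqrt{5/6}$. The vectors of the query itself are orthonormal.

For small $\varepsilon_0$, Lemma 10 with $B'=B\cup(q\setminus\{\iota\})$ shows that each $V_\iota$ with $\iota\in q$ has distance at least $0.99\eta$ from the span of the others. So we have a frame. Lemma 10 with $B'=B\cup q$ shows that

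$$\frac{\|(I-P_q)Y_j\|}{Q_q\,\|(y_j)_{|q}\|}\quad\text{and}\quad\frac{\|(I-P_q)A_q\|}{Q_q\,\|(a_q)_{|q}\|}$$

lie in $[0.99,1.01]$. Consequently $\|L_q\|\le2/\eta$, and

$$L_qY_j=\vartheta\,\|(y_j)_{|q}\|\,\|(a_q)_{|q}\|\;\rho_W(y_j,a_q\mid B\cup q)$$

for some $\vartheta$ with $|\vartheta-1|\le0.021$. By (4.1) and $\theta_t\ge400\varepsilon$,

$$\big||L_qY_j|-p_{x_j}(q)\big|\le0.021\,\theta_t+1.021(\varepsilon+\varepsilon_0\theta_t)\le\theta_t/40.$$

This has two consequences.

(a) There is no stable pair of scale $T$, because its block would be $(k_0,k_0)$-readable.

(b) If $t<T$, no subspace of dimension at most $6t$ is within distance $\eta^2$ of every $Y_j$. Indeed, projecting the $Y_j$ onto such a subspace would change each $L_qY_j$ by at most $2\eta\le\theta_t/40$. The block would then be $(k_0,6t)$-readable, although $6t\le\lfloor H_t/8\rfloor$.

*Step 2: stable pairs exist at every scale.* At scale $1$, take $B=\emptyset$ and any block. A query is a single vector orthogonal to $o$, so it multiplies $\sigma(o\mid\emptyset)$ by at least $\sqrt{1-\varepsilon^2}\ge\eta$.

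Suppose that $(B,\mathcal B)$ is stable at scale $t<T$, and that no pair of scale $2t$ is stable. Let $\mathcal B_1,\mathcal B_2,\mathcal B_3$ be the blocks of scale $2t$, and put $B_0=B$. We define $B_1,B_2,B_3$ in turn.

For $i\le3$, the set $B_{i-1}$ avoids $\mathcal B_i$ and has at most $4(t-1)+4t=4(2t-1)$ members. Since $(B_{i-1},\mathcal B_i)$ is not stable, some query $q_i$ of $\mathcal B_i$ satisfies

$$\sigma(o\mid B_{i-1}\cup q_i)<\eta\,\sigma(o\mid B_{i-1}).$$

Set $B_i=B_{i-1}\cup q_i$. After three steps, $Q=\sigma(o\mid B_3)/\sigma(o\mid B)<\eta^3$.

In $U$, every probe $y_j$ of $\mathcal B$ is orthogonal to $B_3$. Lemma 10 with $\alpha=1$ gives, for small $\varepsilon_0$,

$$\frac{\sigma(y_j\mid B_3)}{\sigma(y_j\mid B)}\le e^{C\sqrt{\varepsilon_0}}\,Q^{1-C\sqrt{\varepsilon_0}}\le\eta^2.$$

The left side is the distance from $Y_j$ to the span of the residuals in $W$, given $B$, of the $6t$ vectors in $B_3\setminus B$. This contradicts (b).

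By induction there is a stable pair of scale $T$, which contradicts (a). Hence $k>k_0$. ∎
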